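# How Many Parameters Does It Take to Remove the Chaining Effect?

Claude

*Autonomous unpublished manuscript*

**Summary.** Carlsson and Mémoli added a filter function to single linkage clustering so that chains can be cut. We determine how far this remedy can go when $k$ filters are allowed and may be tailored to the data. Chaining is measured by the worst ratio between the distance of two points and the scale from which no choice of thresholds separates them. For every $k$ there is a dimension in which, on cubical grids with the sup metric, $k$ filters do not improve on single linkage at all. On $n$-point metric spaces, the best guarantee lies between two powers of $n$, and both exponents are $2^{-(1+o(1))2^k/\sqrt{2\pi k}}$ as $k\to\infty$. For finite subsets of $\mathbb R^d$, the number of filters needed to bound the ratio independently of the dataset is $\log_2 d+O(\log\log d)$. The lower bounds apply to every clustering functor that keeps the underlying set and has the standard values on two point spaces.

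**Key words:** Multiparameter clustering, single linkage, chaining, covering dimension.

## 1 Introduction

Single linkage (SL) puts two points in one cluster as soon as a sequence of short steps joins them, however far apart they are. Wishart's answer to this *chaining effect* was to discard points of low density first [22]. Carlsson and Mémoli [4] made the threshold into a second parameter. Given a finite metric space and a filter function, their functor $\mathcal C^*$ records the SL dendrograms of all sublevel sets together. They proved that it is stable and that three axioms characterize it.

Later methods let the filter vary with the scale [14, 19] or use several filters at once [1]. Qualitative notions of chaining for one parameter methods are studied in [15]. What has been missing, as far as we know, is a limit on the amount of chaining that filters can remove.

The framework of [4] is well suited to this question because the filter is an arbitrary function. We allow $k$ such functions, chosen with full knowledge of the data. We regard two points as chained at scale $\varepsilon$ only if they share a cluster at *every* vector of thresholds at which both are present. A lower bound in this model covers density estimates, eccentricities and all other choices of filter.

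Three bodies of earlier work come closest.

- The order dimension of complete graphs was studied by Spencer [20] and determined by Hoşten and Morris [10]. It shows that $\log\log n+\frac12\log\log\log n+O(1)$ filters can isolate every pair among $n$ points. With fewer filters it yields a pair that cannot be separated from some third point, but not a long chain of short steps.
- Covers of a metric space by a fixed number of trees can require polynomial distortion [3, 6]. These bounds do not apply here, since $k$ filters may produce on the order of $n^k$ dendrograms.
- The Hex theorem [9] and its continuous analogue [7] find connected level sets that cross a cube. They require few values or continuity, and filters need have neither property.

In this paper we first prove a crossing theorem for arbitrary functions (Theorem 1). In a grid whose dimension is large in terms of $k$ alone, some path between opposite faces has all $k$ functions attaining their maxima at its endpoints. Hence any fixed number of filters leaves polynomial chaining in the worst case. A construction shows that the logarithm of our exponent is asymptotically correct (Theorem 2).

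We then show that the number of filters required for bounded chaining in $\mathbb R^d$ is $\log_2d+O(\log\log d)$ (Theorem 3). Within the same estimate, one can recover all distances up to any fixed factor greater than 1.

These are worst case statements. The filters in our upper bounds are combinatorial, and do not estimate a density or vary continuously with the data. Their purpose is to show that the lower bounds are close to optimal.

## 2 Notation and Terminology

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. We order $\mathbb R^k$ coordinatewise and write $a\vee b$ for the coordinatewise maximum. For $I\subseteq[k]$, the notation $a\le_I b$ means that $a_i\le b_i$ for all $i\in I$, and similarly for other inequalities. We put $I^c=[k]\setminus I$.

A *$k$-filtered metric space* is a finite metric space $(X,d_X)$ with a map $f:X\to\mathbb R^k$. Let $X_\sigma=\{x: f(x)\le\sigma\}$. An *$\varepsilon$-chain* is a finite sequence whose consecutive points are at distance at most $\varepsilon$. The functor $\mathcal C^*$ outputs the persistent structure
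$$Q_X^*(x,y)=\{(\varepsilon,\sigma): \text{some $\varepsilon$-chain in $X_\sigma$ joins $x$ to $y$}\}.$$
The case $k=0$ is SL, and $k=1$ is the construction of [4].

Let $D_k$ be the number of *down-sets* on $[k]$, that is, families of subsets of $[k]$ closed under taking subsets. Kleitman [12] proved that $\log D_k\sim\binom{k}{\lfloor k/2\rfloor}$. For $k\ge2$ put
$$s_k=\binom{k-1}{\lfloor k/2\rfloor-1},\qquad\text{so that}\qquad s_k\sim\frac{2^k}{\sqrt{2\pi k}},\qquad \log D_k\sim2s_k .$$

We write $\dim$ for covering dimension and use two classical results from [11].

- **Lebesgue's covering theorem.** If no point of the $d$-cube lies in more than $d$ members of a finite open cover, then some member meets two opposite faces.
- **The Cantor manifold theorem.** Every compact metric space of finite dimension $r\ge1$ contains an $r$-dimensional *Cantor manifold*. This is a compact connected set of dimension $r$ that cannot be disconnected by removing a closed subset of dimension at most $r-2$.

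## 3 Chains That No Filters Can Cut: a Crossing Theorem

**Definition 1 (Chaining ratio).** *For distinct $x,y\in X$ let*
$$w_f(x,y)=\min\{\varepsilon:(\varepsilon,f(x)\vee f(y))\in Q^*_X(x,y)\}.$$
*The* chaining ratio *of $f$ is $\max_{x\ne y}d_X(x,y)/w_f(x,y)$, or 1 if $|X|\le 1$. Let $\mathrm{ch}_k(X)$ be its minimum over all $f:X\to\mathbb R^k$. Let $\mathrm{ch}_k(n)$ be the supremum of $\mathrm{ch}_k(X)$ over spaces with at most $n$ points.*

Thus $\varepsilon<w_f(x,y)$ exactly when some choice of thresholds keeps both points and puts them in different clusters at scale $\varepsilon$. We always have $w_f\le d_X$, so a ratio of $L$ means that $Q_X^*$ determines the metric up to a factor $L$.

Breaking ties in a filter can only shrink the sets $X_{f(x)\vee f(y)}$. In proving lower bounds we may therefore assume that each $f_i$ is a bijection from $X$ to $[|X|]$. Adding a constant filter changes nothing, so our lower bounds for $k=2$ also hold for $k=1$.

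*Example 1.* We have $\mathrm{ch}_0(n)=n-1$ for $n\ge2$. On $\{0,1,2\}\subset\mathbb R$, a filter that is largest at the middle point lowers the ratio from 2 to 1. On $\{0,\dots,m\}$, one filter leaves a ratio of at least $m/2$, because a point $x$ maximizing $f$ has $w_f(x,y)=1$ for all $y\neq x$. This argument does not extend to many filters: by Theorem 3 below, a fixed number of them gives a bounded ratio on the line.

*Remark 1.* Consider any clustering functor that keeps the underlying set and agrees with $\mathcal C^*$ on two point spaces. These are conditions (I) and (II) of [4], read with $\sigma\in\mathbb R^k$. The inclusion of $\{x,y\}$ in $X$ shows that its output satisfies $(d_X(x,y),f(x)\vee f(y))\in Q_X(x,y)$. Persistent structures are upward closed and transitive, so $Q_X(x,y)\supseteq Q_X^*(x,y)$ for $x\ne y$, as in the proof of [4, Theorem 1]. Such a functor therefore chains at least as much as $\mathcal C^*$, and all our lower bounds apply to it.

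**Theorem 1.** *There are integers $h_k$, $k\geq 2$, with $\log h_k\sim 2^k/\sqrt{2\pi k}$ and the following property. Let $d\ge h_k$ and $m\ge1$, and give $X=\{0,\dots,m\}^d$ the sup metric. For every $f:X\to\mathbb R^k$ there is a 1-chain $x_0,\dots,x_t$ with endpoints on opposite faces such that*
$$f(x_a)\le f(x_0)\vee f(x_t)\quad\text{for all }a.$$
*In particular, $\mathrm{ch}_k(X)=\mathrm{ch}_0(X)=m$.*

The proof assigns to each location in the cube the distribution of the nearby filter values. Each such distribution has a heavy box lying below the join of two points of its support. Few boxes can be heavy at once, which allows us to keep one box fixed along a connected set that crosses the cube.

We need three lemmas. The first adapts the labelling by families of sets used in [20, 18].

**Lemma 1.** *Let $G$ be a finite graph on a linearly ordered set $V$, let $f:V\to\mathbb R^k$, and let $L\ge2$ be an integer. If $G$ has chromatic number greater than $D_k^{L-1}$, then it has a path $v_0<\dots<v_L$ with $f(v_a)\le f(v_0)\vee f(v_L)$ for all $a$.*

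*Proof.* To an edge $u<v$ attach the set $\{i:f_i(u)>f_i(v)\}$. Call an increasing path *admissible* if the set of each edge contains the set of the next. Along such a path every $f_i$ first decreases and then never decreases again, so it attains its maximum at an endpoint.

Suppose that no admissible path has $L$ edges. For $1\le t<L$, let $\mathcal D_t(v)$ consist of those $I$ for which some admissible path with $t$ edges ends at $v$ and has last set containing $I$. This is a down-set.

Take an edge $u<v$ with set $I$. Let $t$ be maximal with $I\in\mathcal D_t(u)$, or let $t=0$ if there is no such index. Appending the edge gives an admissible path with $t+1$ edges. Hence $t+1<L$ and $I\in\mathcal D_{t+1}(v)\setminus\mathcal D_{t+1}(u)$. So $v\mapsto(\mathcal D_1(v),\dots,\mathcal D_{L-1}(v))$ is a proper colouring with at most $D_k^{L-1}$ colours, a contradiction. ∎

The second lemma is a one-sided version of a theorem of Bárány and Lehel [2] on boxes spanned by two points. We need precise control of the constant.

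**Lemma 2.** *There are numbers $b_k\ge1$, $k\ge2$, with $\log b_k\sim s_k$ such that the following holds. For every compactly supported, absolutely continuous probability measure $\nu$ on $\mathbb R^k$ there are $\xi,\xi'\in\operatorname{supp}\nu$ with*
$$\nu\{\zeta:\zeta\le\xi\vee\xi'\}\ge1/b_k.$$

*Proof.* We use a theorem of Suk and Zeng [21, Theorem 2.3]. There is an absolute constant $c\geq1$ such that, for $r\ge2$, $R\geq1$ and $N\ge(cR)^r$, every $r$-colouring of the pairs of $[N]$ admits points and sets
$$p_1<V_1<p_2<\dots<V_R<p_{R+1},\qquad |V_a|\ge N/(cR)^r,$$
for which all pairs $\{p_a,v\}$ and $\{v,p_{a+1}\}$, with $a\in[R]$ and $v\in V_a$, have the same colour.

Put
$$j=\lceil\sqrt k\,\rceil,\qquad r=2^{j-1},\qquad R=D_{k-j}+1,\qquad b_k=R^3(cR)^r .$$
Kleitman's estimate gives $\log b_k\sim2^{j-1}\cdot2^{k-j}\sqrt{2/(\pi k)}\sim s_k$.

Sample $N$ independent points from $\nu$, with $N$ large. Almost surely they lie in the support and have no ties in any coordinate. Order them by the first coordinate, and colour each pair by the signs of its differences in coordinates $2,\dots,j$. Take $V_1,\dots,V_R$ as above.

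The first $j$ coordinates are monotone along every $(v_1,\dots,v_R)\in V_1\times\dots\times V_R$. Apply Lemma 1 with $L=2$ to the complete graph on such a sequence and to the last $k-j$ coordinates. We obtain $a_1<a_2<a_3$ with $v_{a_2}\le v_{a_1}\vee v_{a_3}$, and by monotonicity this holds in all $k$ coordinates.

One triple of indices works for at least a fraction $R^{-3}$ of the sequences. By averaging, there are $\xi\in V_{a_1}$ and $\xi'\in V_{a_3}$ such that at least $|V_{a_2}|/R^3\ge N/b_k$ sample points lie below $\xi\vee\xi'$.

Let $N\to\infty$. By the Glivenko–Cantelli theorem, the empirical distribution functions almost surely converge uniformly to that of $\nu$. The latter is continuous and the support is compact, so a limit point of the pairs $(\xi,\xi')$ has the required property. ∎

The third lemma is a standard consequence of Lebesgue's theorem; see [7] for maps to $\mathbb R^{d-1}$.

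**Lemma 3.** *A continuous map from the $d$-cube to a compact polyhedron of dimension less than $d$ is constant on some connected set that meets two opposite faces.*

*Proof.* The polyhedron has finite open covers of arbitrarily small mesh and multiplicity at most $d$. The components of the preimages of their members form open covers of the cube of multiplicity at most $d$. Pass to finite subcovers and apply Lebesgue's theorem. This gives connected sets that meet opposite faces and whose images have diameters tending to zero. Take a Hausdorff limit of a subsequence of their closures. ∎

*Proof of Theorem 1.* Let $n=|X|$ and assume that each $f_i$ takes values in $[n]$. Let $q=2^u$ be the least power of two with $q\ge4kb_k$, and put
$$\gamma=\frac1{4b_k(u+1)^k},\qquad T=\frac{2^k(u+1)^k}{\gamma},\qquad h_k=kq+\lceil T\rceil .$$
Since $u=O(2^k)$, we have $\log h_k=\log b_k+O(k^2)\sim s_k$.

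**(1) Local distributions.** For $z\in X$ and $p\in[0,m]^d$ let
$$\phi_z(p)=\prod_{a=1}^d\max(0,1-|p_a-z_a|).$$
These functions sum to 1, and $\phi_z(p)>0$ exactly when $\|p-z\|_\infty<1$. Let $C_z=\prod_i(f_i(z)-1,f_i(z))$, and let $\nu_p$ be the probability measure on $[0,n]^k$ with density $\sum_z\phi_z(p)\mathbf 1_{C_z}$.

The function
$$G_{i,p}(t)=\tfrac12\big(\nu_p\{\zeta:\zeta_i\le t\}+t/n\big)$$
is an increasing homeomorphism $[0,n]\to[0,1]$ and is jointly continuous in $(p,t)$. Therefore the quantiles
$$\theta_{i,a}(p)=G_{i,p}^{-1}(a/q),\qquad i\in[k],\quad 0<a<q,$$
are continuous in $p$.

Let $\mu_p$ be the image of $\nu_p$ under $G_p=G_{1,p}\times\dots\times G_{k,p}$. It gives mass zero to each hyperplane $\{\zeta_i=t\}$, and mass at most $2/q$ to each slab $\{a/q<\zeta_i\le(a+1)/q\}$.

**(2) Heavy boxes.** A *dyadic box* is a product of $k$ intervals of the form $(a2^{-l},(a+1)2^{-l}]\subseteq(0,1]$, with integers $a$ and $0\le l\le u$ that may depend on the coordinate. For a dyadic box $B$ with top corner $\beta$, and for $I\subseteq[k]$, define
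$$\psi_{B,I}(p)=\max\big(0,\mu_p(B)-\gamma\big)\cdot\mu_p\{\zeta>_I\beta\}\cdot\mu_p\{\zeta>_{I^c}\beta\}.$$
This is continuous in $p$, since each measure appearing in it is the $\nu_p$-measure of a box whose corners move continuously.

There are $(u+1)^k$ shapes of dyadic boxes, and distinct boxes of one shape are disjoint. So at most $T$ of the functions $\psi_{B,I}$ are positive at any point $p$.

We claim that at least one is positive. Apply Lemma 2 to $\nu_p$ and transport the result by $G_p$. This gives $\xi,\xi'\in\operatorname{supp}\mu_p$ with $\mu_p\{\zeta\le\xi\vee\xi'\}\ge1/b_k$. In particular, all coordinates of $\xi\vee\xi'$ are positive. Let $\tau_i$ be the largest multiple of $1/q$ strictly below $\max(\xi_i,\xi_i')$. Then
$$\mu_p\Big(\prod_i(0,\tau_i]\Big)\ge\frac1{b_k}-\frac{2k}q\ge\frac1{2b_k}.$$

By binary expansion, this box is a union of at most $u^k$ dyadic boxes. One of them, $B$, has mass greater than $\gamma$. Let $I=\{i:\xi_i\ge\xi'_i\}$. The open sets $\{\zeta>_I\beta\}$ and $\{\zeta>_{I^c}\beta\}$ contain $\xi$ and $\xi'$ respectively, so both have positive mass. Thus $\psi_{B,I}(p)>0$.

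**(3) Fixing a box.** By (2), the normalized vector $(\psi_{B,I})/\sum\psi_{B,I}$ defines a continuous map into a skeleton of a simplex, and this skeleton has dimension less than $T$. Adjoining the quantiles gives a map from $[0,m]^d$ to a compact polyhedron of dimension less than $h_k\le d$.

By Lemma 3, this map is constant on a connected set $K$ containing points $p_0,p_1$ of opposite faces. So one function $\psi_{B,I}$ is positive throughout $K$, and $G_p^{-1}(\beta)$ is the same for all $p\in K$. Let $\sigma$ be obtained from $G_p^{-1}(\beta)$ by rounding every coordinate up to an integer.

**(4) The chain.** Rounding up a point of $C_z$ gives $f(z)$. Hence, for each $p\in K$, the three positive factors of $\psi_{B,I}(p)$ provide points $z_p,x_p,y_p\in X$ at distance less than 1 from $p$ with
$$f(z_p)\le\sigma,\qquad f(x_p)\ge_I\sigma,\qquad f(y_p)\ge_{I^c}\sigma .$$
Put $x=x_{p_0}$ and $y=y_{p_1}$. These points lie on opposite faces, and $\sigma\le f(x)\vee f(y)$.

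The open unit balls centred at the points of $X_\sigma\cup\{x,y\}$ cover $K$, and those centred at $x$ and $y$ meet $K$. Two of these balls intersect only if their centres are at distance at most 1. Since $K$ is connected, a 1-chain in $X_\sigma\cup\{x,y\}$ joins $x$ to $y$. This is the required chain.

It shows that $\mathrm{ch}_k(X)\ge m$. Also $\mathrm{ch}_k(X)\le \mathrm{ch}_0(X)\le m$, because all nonzero distances lie in $[1,m]$. ∎

*Remark 2.* The theorem involves the single scale $\varepsilon=1$. It therefore also applies to $k$ filters that vary with the scale, such as the negative vertex degree used in degree-Rips clustering [14, 19]. At scale 1, two points at distance $m$ share a cluster whenever both are present.

## 4 Chaining in Arbitrary Metric Spaces

The dimension in Theorem 1 is doubly exponential in $k$. The next result shows that this is necessary.

**Theorem 2.** *Let $g_k=2^{s_k-1}$.*

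*(i) There is an absolute constant $C$ such that, for all $k,n\ge2$,*
$$\tfrac13\,n^{1/h_k}\le\mathrm{ch}_k(n)\le C\,n^{1/g_k}\log n .$$
*Both $\log h_k$ and $\log g_k$ are asymptotic to $2^k/\sqrt{2\pi k}$ as $k\to\infty$.*

*(ii) For fixed $L\ge1$ and $n\to\infty$, the least $k$ with $\mathrm{ch}_k(n)\le L$ is*
$$\log\log n+\tfrac12\log\log\log n+O_L(1).$$

By (i), the conclusion of Theorem 1 fails for large $m$ when $d<g_k$. The upper bound in (ii) is the classical one [20, 10]. The lower bound says that tolerating any constant amount of chaining saves only boundedly many filters.

The constructions use lexicographic orders, as in [20], together with the independent families of sets of [13]. Three distinct leaves of a rooted binary tree have two *branch nodes*. The upper one separates one leaf from the other two, and the lower one separates those two.

**Lemma 4.** *Let $k\geq2$, and let $X$ be a set of leaves of a finite rooted binary tree whose internal nodes have labels in $[s_k]$. There is $f:X\to\mathbb R^k$ with the following property. If $x,y,z$ are distinct and $f(z)\le f(x)\vee f(y)$, then their two branch nodes have the same label.*

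*Proof.* Let $S_1,\dots,S_{s_k}$ be the subsets of $[k]$ of size $\lfloor k/2\rfloor$ that contain 1. For $a\ne b$, the four sets $S_a\cap S_b$, $S_a\setminus S_b$, $S_b\setminus S_a$ and $(S_a\cup S_b)^c$ are nonempty.

Draw the tree in the plane. To define $f_i$, swap the two children of every node whose label $a$ satisfies $i\in S_a$, and number the leaves from left to right. At two nodes with different labels, all four combinations of swaps occur as $i$ varies. If these nodes are the branch nodes of $x,y,z$, one combination puts $z$ to the right of both $x$ and $y$. ∎

*Proof of Theorem 2.* **(i)** The lower bound is trivial if $n^{1/h_k}<3$. Otherwise apply Theorem 1 with $d=h_k$ and $m=\lfloor n^{1/h_k}\rfloor-1$.

For the upper bound, let $|X|\le n$ and $g=g_k$. We partition $X$ following Bartal, Fandina and Neiman [3]. Mendel and Naor [16] proved that, for $\alpha>1$, every $n'$-point metric space has a subset $Y$ of size at least $(n')^{1-1/\alpha}$ that embeds in an ultrametric space with distortion $O(\alpha)$. Such a subset has $\mathrm{ch}_0(Y)=O(\alpha)$.

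Take $\alpha=n^{1/g}\log n$. Removing $Y$ from a set of $n'\le n$ points leaves at most $n'(\ln n)/\alpha\le n'n^{-1/g}$ points. After $g-1$ removals, at most $n^{1/g}$ points remain. We have thus divided $X$ into at most $g$ classes, each with $\mathrm{ch}_0=O(\alpha)$.

Take a complete binary tree with $g=2^{s_k-1}$ leaves and label its successive internal levels $1,\dots,s_k-1$. Assign the classes to different leaves. Replace each assigned leaf by a binary tree whose leaves are the points of its class, and give all new internal nodes the label $s_k$.

The branch nodes of three points can now have equal labels only if all three lie in one class. Choose $f$ by Lemma 4. If $x,y$ lie in different classes, then $X_{f(x)\vee f(y)}=\{x,y\}$, so $w_f(x,y)=d_X(x,y)$. If they lie in the same class, then $X_{f(x)\vee f(y)}$ is contained in that class. The chaining ratio is therefore $O(\alpha)$.

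**(ii)** If $n\le2^{s_k}$, apply Lemma 4 to a complete binary tree labelled by level. Then $X_{f(x)\vee f(y)}=\{x,y\}$ for all $x\ne y$, and the ratio is 1. This proves the upper bound.

For the lower bound, fix an integer $L'>L$. By a theorem of Erdős [8], there is $c=c(L')$ such that for every integer $\chi\ge2$ some graph on at most $\chi^c$ vertices has girth at least $2L'$ and chromatic number greater than $\chi$. We may take it connected.

Let $\chi=D_k^{L'-1}$ and give this graph its shortest path metric. For any $f$, Lemma 1 gives a path with $L'$ edges whose endpoints satisfy $w_f=1$. By the girth condition they are at distance $L'$. So $\mathrm{ch}_k(n)\le L$ forces
$$\log n<c(L'-1)\log D_k=O_L(2^k/\sqrt k),$$
which gives the stated bound on $k$. ∎

## 5 Chaining in Euclidean Space

Chaining becomes unbounded in a dimension that is only singly exponential in $k$. Let $\kappa(d)$ be the least $k$ for which $\mathrm{ch}_k(X)$ is bounded over all finite $X\subset\mathbb R^d$. This number does not depend on the norm.

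**Theorem 3.** *Let $k\ge2$ and $d\geq1$.*

*(i) If $d\ge2k(1+\log D_k)$, then $\mathrm{ch}_k(\{0,\dots,m\}^d)\to\infty$ as $m\to\infty$, in any norm.*

*(ii) If $s_k>6d$, then $\mathrm{ch}_k(X)\le2$ for every finite $X\subset\mathbb R^d$ with the sup metric.*

*(iii) If $0<\eta\le1$ and $s_k>d\log(72\sqrt d/\eta)$, then $\mathrm{ch}_k(X)\le1+\eta$ for every finite $X\subset\mathbb R^d$ with the Euclidean metric.*

*Consequently, as $d\to\infty$,*
$$|\kappa(d)-\log d|\le\tfrac12\log\log d+O(1),$$
*and $\log d+\frac32\log\log d+O_\eta(1)$ filters suffice for Euclidean ratio $1+\eta$.*

For (i), we repeatedly cut at a threshold and pass to the common boundary of the two sides, losing one dimension each time. Mitrofanov [17] uses an induction of this kind for a different invariant of a single total order.

Let $X_m=\{0,1/m,\dots,1\}^d$. Suppose that maps $f^m:X_m\to\mathbb R^k$ with injective coordinates are given for infinitely many $m$. We will pass to subsequences finitely many times without changing notation.

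A *sheet* over a compact set $M\subseteq[0,1]^d$ is a sequence $A=(A_m)$ of subsets $A_m\subseteq X_m$ such that $\operatorname{dist}(\cdot,A_m)\to0$ uniformly on $M$. It is then a sheet over every compact subset of $M$. We write $A\le_IB$ if $f^m(a)\le_If^m(b)$ for all $m$, all $a\in A_m$ and all $b\in B_m$. This relation persists when the sets $A_m$ and $B_m$ are shrunk.

**Lemma 5.** *Let $A$ be a sheet over $M$, let $\dim M\ge1$, and let $i\in[k]$. After passing to a subsequence, there are numbers $\theta_m$ and a compact $M'\subseteq M$ with $\dim M'\ge\dim M-1$ such that both*
$$A^-=(A_m\cap\{f^m_i\le\theta_m\})\qquad\text{and}\qquad A^+=(A_m\cap\{f_i^m>\theta_m\})$$
*are sheets over $M'$.*

*Proof.* Replace $M$ by a Cantor manifold of the same dimension.

Deleting one point from each term of a sheet over $M$ leaves a sheet. Indeed, $M$ is connected and is not a point. So for small $\varepsilon>0$, every $p\in M$ is at distance exactly $\varepsilon$ from some $p'\in M$. For large $m$, the $m$th term has points at distance less than $\varepsilon/2$ from each of $p$ and $p'$. These points are distinct, and both are within $2\varepsilon$ of $p$.

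For $S\subseteq X_m$ put $\delta_S(p)=\min(1,\operatorname{dist}(p,S))$ and $\Delta(S)=\max_M\delta_S$, with $\delta_\varnothing=1$. List $A_m$ by increasing $f_i^m$. Let $A_m^-(t)$ consist of the first $t$ points, and $A_m^+(t)$ of the others. Let $t_m$ be the least $t$ such that
$$\Delta(A_m^-(t))\le\Delta(A_m^+(t)).$$
This inequality holds at $t=|A_m|$ and, for large $m$, fails at $t=0$. Let $\theta_m$ be the value of $f_i^m$ at the $t_m$th point.

By the Arzelà–Ascoli theorem, we may assume that both sequences $\delta_{A_m^\pm}$ converge uniformly on $M$. Let $M^\pm$ be the zero sets of their limits. Then $A^\pm$ is a sheet over $M^\pm$, and $M=M^-\cup M^+$.

If $M^+=M$, the defining inequality of $t_m$ gives $M^-=M$. Conversely, suppose that $M^-=M$. Deleting a point shows that $(A_m^-(t_m-1))$ is a sheet over $M$. By the minimality of $t_m$, so is $(A_m^+(t_m-1))$. Deleting a point again gives $M^+=M$.

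Put $M'=M^-\cap M^+$. Either $M'=M$, or $M\setminus M'$ is the disjoint union of the nonempty open sets $M\setminus M^-$ and $M\setminus M^+$. Since $M$ is a Cantor manifold, $\dim M'\ge\dim M-1$ in both cases. ∎

*Proof of Theorem 3(i).* Suppose that the maps $f^m$ have bounded chaining ratios for infinitely many $m$.

**(1) Two comparable sheets.** Let $Z$ be a sheet over $M$, where $\dim M\ge2k$. We claim that there are a compact $M'\subseteq M$, sheets $A,B$ over $M'$ contained termwise in $Z$, and a set $I\subseteq[k]$ such that
$$\dim M'\ge\dim M-(2k-1),\qquad A\le_IB,\qquad B\le_{I^c}A.$$

Start by applying Lemma 5 to $Z$ in coordinate 1, and call the two parts $A$ and $B$. For each $i=2,\dots,k$, apply the lemma in coordinate $i$ to $A$ and then to $B$, shrinking the compact set each time. Call the thresholds $\theta_m$ and $\theta_m'$.

Along a subsequence, either $\theta_m\le\theta'_m$ for all $m$ or $\theta_m>\theta_m'$ for all $m$. Keep $A^-$ and $B^+$ in the first case, and $A^+$ and $B^-$ in the second. The two sheets are now comparable in coordinate $i$. In total we use the lemma $2k-1$ times, which proves the claim.

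**(2) Iteration.** Let $r=\lfloor\log D_k\rfloor+1$, so that $d\ge2kr$. For $t=0,\dots,r$ we construct a compact set $M$, sheets $Z,W^1,\dots,W^t$ over $M$, and sets $I_1,\dots,I_t\subseteq[k]$ such that:

- $\dim M\ge d-(2k-1)t$;
- $Z\le_{I_a}W^a$ for all $a\le t$;
- at most $2^{-t}D_k$ down-sets *survive*, meaning that they contain $I_1,\dots,I_t$ and contain no pair of complementary sets.

For $t=0$ take $M=[0,1]^d$ and $Z=(X_m)$. If $t<r$, then $\dim M\ge2k$, and (1) provides $M'$, $A$, $B$ and $I$. Replace $M$ by $M'$.

No surviving down-set contains both $I$ and $I^c$. If at most half of them contain $I$, set $(Z,W^{t+1},I_{t+1})=(A,B,I)$. Otherwise set $(Z,W^{t+1},I_{t+1})=(B,A,I^c)$. All three properties are preserved.

**(3) The chain.** At $t=r$ no down-set survives. In particular, the down-set generated by $I_1,\dots,I_r$ contains a complementary pair. Hence $I_a\cup I_b=[k]$ for some $a,b$, possibly equal.

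Since $\dim M\ge1$, the set $M$ contains a connected set $K$ with two distinct points $p,p'$. Choose $x_m\in W^a_m$ tending to $p$ and $y_m\in W^b_m$ tending to $p'$. Every $z\in Z_m$ satisfies $f^m(z)\le f^m(x_m)\vee f^m(y_m)$.

For suitable $\varepsilon_m\to0$, the open $\varepsilon_m$-balls centred at the points of $Z_m\cup\{x_m,y_m\}$ cover $K$, and those centred at $x_m$ and $y_m$ meet $K$. By connectedness, $w_{f^m}(x_m,y_m)\le2\varepsilon_m$. But $\|x_m-y_m\|\to\|p-p'\|>0$, so the ratios are unbounded, a contradiction. ∎

For the upper bounds we reorder the children in a dyadic subdivision. Chan, Har-Peled and Jones [5] use such orders for a different purpose, namely to keep nearby points close in some order.

*Proof of Theorem 3(ii) and (iii).* Let $\rho$ be the diameter of the unit cube. In (ii) we have $\rho=1$ and set $\delta=1/4$. In (iii) we have $\rho=\sqrt d$ and set $\delta=\eta/4$. Put $\Lambda=\rho/\delta$.

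**(1) The tree.** Translate and rescale so that $X\subset[0,1)^d$. Bisect this cube into half-open cells, using the coordinates $1,\dots,d$ cyclically, until every cell contains at most one point of $X$. This gives a binary tree.

Say that a node at depth $jd+a-1$, with $a\in[d]$, has *generation* $j$. Its cell has sides of length at most $2^{-j}$. It is cut by a hyperplane $x_a=c$, where $c$ is an odd multiple of $2^{-j-1}$.

**(2) The labels.** A node $v$ of generation $j$ *conflicts* with a proper ancestor if the ancestor's cutting hyperplane is within distance $\Lambda2^{-j}$ of the cell of $v$.

Consider the conflicting ancestors that cut one given coordinate. Their generations are distinct and at most $j$, and their cut values lie in an interval of length $(2\Lambda+1)2^{-j}$. Cut values of generations $j'<j''$ differ by at least $2^{-j''-1}$. So all these ancestors except the earliest have generation at least $j-1-\log(2\Lambda+1)$. There are thus at most $3+\log(2\Lambda+1)$ of them.

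Summing over the coordinates, $v$ conflicts with at most $6d$ ancestors in (ii), and with at most $d\log(72\sqrt d/\eta)$ in (iii). In both cases this is less than $s_k$. Working down from the root, we can therefore label the internal nodes by $[s_k]$ so that conflicting nodes have different labels. Choose $f$ by Lemma 4.

**(3) The ratio.** Let $R=\|x-y\|>0$, and let $z\in X_{f(x)\vee f(y)}$ differ from $x$ and $y$. The branch nodes of $x,y,z$ have the same label, so they do not conflict.

If the lower branch node has generation $j$, the two points in its cell are at distance at most $\rho2^{-j}$. The third point is separated from that cell by the cut of the upper branch node, so it is at distance greater than $\Lambda2^{-j}$ from both. According as the pair in the cell is $\{x,z\}$, $\{y,z\}$ or $\{x,y\}$, we obtain
$$\|z-x\|<\delta R,\qquad \|z-y\|<\delta R,\qquad\text{or}\qquad\|z-x\|>R/\delta .$$

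Hence no point of $X_{f(x)\vee f(y)}$ has its distance from $x$ in $[\delta R,(1-\delta)R]$. Every chain from $x$ to $y$ in this set must cross that gap, so $w_f(x,y)\ge(1-2\delta)R$. The ratio is at most $1/(1-2\delta)$, which is 2 in (ii) and at most $1+\eta$ in (iii).

Finally, (i) shows that bounded chaining with $k$ filters requires $d=O(\sqrt k\,2^k)$. Together with (ii), (iii) and $s_k=\Theta(2^k/\sqrt k)$, this gives the last assertions of the theorem. ∎

*Remark 3.* Two finer questions remain open. Theorem 2(i) determines the logarithm of the exponent asymptotically, but not the exponent for a given $k$. Theorem 3 leaves a gap of $\log\log d+O(1)$ between the two bounds on $\kappa(d)$.
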